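# A SHARP RANK ESTIMATE FOR THE SHIFTED HESSIAN PRECONDITIONER OF TWO-DIMENSIONAL ROTATIONAL BOSE–EINSTEIN CONDENSATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xue showed that their ideal preconditioned Hessian of the rotational Gross–Pitaevskii energy is a rank-8 update of a matrix that is close to the identity when the shift $\sigma$ is small compared with a spectral gap. We count the outlying eigenvalues without assuming a gap. We consider ground states in two dimensions, for traps with a nondegenerate Thomas–Fermi boundary, in units in which the condensate has size one. The nonlinearity $\eta$ is large, the rotational speed satisfies $0\le\Omega\le\eta/\log^2\eta$, and the mesh is sufficiently fine. Put $s=\sigma(1-\varepsilon)/\varepsilon$. For $s\le c\eta$, the number of eigenvalues not exceeding $1-\varepsilon$ lies between $cs$ and $C(s+(1+\Omega)\log^2\eta)$, with constants independent of $\eta$, $\Omega$, the domain, and the mesh. For $(1+\Omega)\log^2\eta\ll s\ll\eta$, it is asymptotic to $s/(2\pi)$ times the area of the condensate, which determines the optimal rank. The same counts hold for the sparse finite difference preconditioner with exact solves.

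**Key words.** Bose–Einstein condensation, Hessian preconditioner, eigenvalue clustering, Thomas–Fermi regime, Weyl law

**MSC codes.** 65F08, 65N35, 35P20, 35Q55

## 1. Introduction.

A rotating Bose–Einstein condensate (BEC) develops quantized vortices, which become smaller as the interaction grows and more numerous as the rotation speeds up. Both effects make ground states expensive to compute. In two dimensions, a ground state is a global minimizer, subject to $\|\phi\|_{L^2}=1$, of

$$E(\phi)=\int\Big[\tfrac12|\nabla\phi|^2+V|\phi|^2+\tfrac\eta2|\phi|^4-\Omega\bar\phi L_z\phi\Big],\qquad L_z=i(x_2\partial_1-x_1\partial_2).\tag{1.1}$$

Here $V$ is the trap, $\eta$ the nonlinearity, and $\Omega$ the rotational speed.

Antoine, Levitt, and Tang [1] applied the preconditioned conjugate gradient (PCG) method to this problem and related its speed to the spectrum of the preconditioned Hessian. Rigorous local rates for gradient methods were obtained by Henning and Yadav [9], Feng and Tang [5], and Feng, Henning, and Tang [4]. The optimal rates in [4, 5] are expressed through the extreme nonzero eigenvalues of the preconditioned Hessian. These linear rates concern fixed physical parameters and require nondegeneracy up to symmetry. The mesh resolution needed under rapid rotation is studied in [8], also using coercivity of the Hessian.

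In [15], Zhang and Xue proposed the Hessian plus a shift $\sigma I$ as a preconditioner. Their Theorem 7.1 states that, with exact factorization, the preconditioned Hessian is a rank-8 update of a matrix near the identity. The distance is estimated by $\sigma/(s^*+\sigma)$, where $s^*>0$ is an assumed lower bound for the positive eigenvalues of the Hessian. This leaves three issues open. The estimate is informative only if $\sigma\ll s^*$, whereas the spectra computed in [15, section 8.2] indicate extremely small gaps. The dependence on $\eta$, $\Omega$, and the domain is hidden in $s^*$. Finally, the theorem concerns a dense matrix, while the preconditioner in use is built from finite differences.

This paper addresses these issues for strongly interacting two-dimensional condensates on fine meshes. Under Assumption 2.1 on the shape of the trap, we bound the number of outliers from both sides, with no hypothesis of gap, uniqueness, or nondegeneracy on the ground state. In an explicit range of shifts we find its exact leading term (Theorem 3.2). The upper bound depends on $\eta$ only through $\log^2\eta$, although the potential in the Hessian is a priori of size $\eta$. To our knowledge, no such parameter-uniform count was known. On every mesh and in every dimension, we also reduce the eight exceptional eigenvalues of [15] to six (Proposition 3.1).

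The proof compares the ground state with a vortex-free profile, following Lassoued and Mironescu [11], and counts eigenvalues by the method of Li and Yau [12] and its extension in [6]. The main work lies in an $L^1$ bound for the density deficit and a Sobolev inequality that is uniform across the edge of the condensate.

Section 2 fixes the setting, and section 3 states the results. Sections 4 and 5 prove the two estimates just mentioned, and section 6 counts the eigenvalues. Conclusions follow in section 7.

## 2. Problem setting and discretization.

We work on the periodic box $\mathbb T=[-R,R]^2$. Complex functions form a real vector space, with inner product $\operatorname{Re}\int\bar uw$ and norm $\|\cdot\|$. All multiplicities are real ones. We write $f_\pm=\max(\pm f,0)$.

Let $A=\Omega x^\perp=\Omega(-x_2,x_1)$ and $\nabla_A=\nabla-iA$. On $\mathbb T$ the field $A$ is bounded and divergence free. Then

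$$E(\phi)=\int\Big[\tfrac12|\nabla_A\phi|^2+\eta v_0|\phi|^2+\tfrac\eta2|\phi|^4\Big],\qquad \eta v_0=V-\tfrac12\Omega^2|x|^2 .$$

Adding a constant to $V$ does not change the Hessian. The substitution $\phi(x)\mapsto\varrho\phi(\varrho x)$ preserves $\eta$, multiplies $\Omega$, $\sigma$, and the Hessian by $\varrho^2$, and leaves the preconditioned Hessian unchanged. We use these two freedoms to normalize the trap.

**ASSUMPTION 2.1.** *The function $v_0\in C^2(\mathbb R^2)$ satisfies $\int(v_0)_-=1$, and there are $r_0,c_0,C_0>0$ such that*

(i) *$v_0\ge c_0$ outside $B=\{|x|<r_0\}$, and $\|v_0\|_{C^2(|x|\le r_0+2)}\le C_0$;*

(ii) *$|\nabla v_0|\ge c_0$ at all points of $B$ where $|v_0|\le c_0$.*

Outside the appendix, $c$ and $C$ denote positive constants that depend only on $r_0,c_0,C_0$. The Thomas–Fermi region is $\mathcal D=\{v_0<0\}$.

For an isotropic harmonic trap rotating below its trapping frequency, a suitable $\varrho$ always gives $v_0=|x|^2-\sqrt{2/\pi}$, so the constants are absolute. The assumption also covers the harmonic plus quartic traps of [15], including annular condensates, whenever zero is a regular value of $v_0$.

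We use the Fourier pseudo-spectral scheme with mesh size $h$, an even number of points per direction, and $n$ points in total. Let $L_p$ and $L_\omega$ discretize $\Delta$ and $x_2\partial_1-x_1\partial_2$. At a discrete ground state $\phi$ with chemical potential $\lambda$, the matrix of [15, (4.4)] acts on $\mathbb C^n\cong\mathbb R^{2n}$ by

$$H_pu=\big(-\tfrac12L_p+V-i\Omega L_\omega+\eta|\phi|^2-\lambda\big)u+2\eta\operatorname{Re}(\bar\phi u)\phi .$$

Let $P$ be the orthogonal projector onto $T=\{\phi,i\phi\}^\perp$. The preconditioner is

$$M_p=H_p^{(m)}+\sigma I .$$

For finite $m$, the matrix $H_p^{(m)}$ is obtained by replacing $L_p$ and $L_\omega$ with periodic central differences of order $2m$. The *ideal* case is $m=\infty$, with $H_p^{(\infty)}=H_p$.

The second difference has symbol $-a_m(h\xi)/h^2$, where $a_m$ is the $m$th partial sum of

$$t^2=\sum_{j\ge1}\frac{2\,(2\sin(t/2))^{2j}}{j^2\binom{2j}{j}},\qquad |t|\le\pi .$$

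Since the coefficients are positive, $t^2/a_m(t)$ is nondecreasing on $(0,\pi]$. Hence

$$a_m(t)\le t^2\le\kappa_ma_m(t),\qquad \kappa_m=\pi^2/a_m(\pi).\tag{2.1}$$

The value $\kappa_1=\pi^2/4$ goes back to Orszag [13]. The eighth-order scheme of [15] has $\kappa_4=315\pi^2/2048\approx1.518$, and $\kappa_\infty=1$.

## 3. Eigenvalue distribution of the preconditioned Hessian.

Up to a common scalar factor, the two forms of the preconditioned Hessian in [15, (7.1)–(7.2)] are

$$K=(PM_pP)^\dagger PH_pP,\qquad H_c=PL^{-1}PH_pPL^{-T}P .$$

We use $K$ when $M_p$ is positive definite on $T$. The matrix $H_c$ is defined when $M_p=LL^T$ is positive definite. Let $\nu(t)$ and $\nu_c(t)$ count the eigenvalues of $K$ and $H_c$ in $(-\infty,t]$, including the two zeros caused by $P$.

**PROPOSITION 3.1.** *On any mesh and in any dimension, if $M_p$ is positive definite, then $|\nu_c(t)-\nu(t)|\le2$ for all $t$. Suppose also that $m=\infty$ and $\sigma\ge0$, and let $s_1$ be the lowest eigenvalue of $PH_pP$ on $T$. Then at most two eigenvalues of $H_c$ exceed $1$, and at most four lie below $s_1/(s_1+\sigma)$.*

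*Proof.* If $x$ and $u=L^{-T}x$ both lie in $T$, then
$$x^T(H_c-tI)x=u^T(H_p-tM_p)u.$$
These two forms on $T$ therefore have congruent restrictions to subspaces of codimension at most two. Their numbers of nonpositive eigenvalues thus differ by at most two. If $m=\infty$, the eigenvalues of $K$ on $T$ are $s_j/(s_j+\sigma)$, where the $s_j$ are those of $PH_pP$ on $T$. The second claim follows. $\square$

Our main result concerns the parameter range

$$\eta\ge\eta_0,\qquad 0\le\Omega\le\eta/\log^2\eta,\qquad R\ge r_0+2,\tag{3.1}$$

where $\eta_0$ is sufficiently large in terms of $r_0,c_0,C_0$.

**THEOREM 3.2.** *Let Assumption 2.1 and (3.1) hold. Let $1\le m\le\infty$, $\sigma>0$, $0<\varepsilon<1$, and $s=\sigma(1-\varepsilon)/\varepsilon$. There is $h_0>0$, depending on all these data, such that for $h\le h_0$ and every discrete ground state, $M_p$ is positive definite on $T$ and the following hold.*

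(i) *The largest eigenvalue of $K$ differs from $\kappa_m$ by less than $\varepsilon$.*

(ii) *We have $\nu(1-\varepsilon)\ge cs$. If $s\le c\eta$, then also*
$$\nu(1-\varepsilon)\le C\big(s+(1+\Omega)\log^2\eta\big).$$

(iii) *For each $\gamma>0$ there is $\Gamma$, depending only on $\gamma,r_0,c_0,C_0$, such that*
$$\Big|\nu(1-\varepsilon)-\frac{|\mathcal D|}{2\pi}s\Big|\le\gamma s\qquad\text{whenever}\quad\Gamma(1+\Omega)\log^2\eta\le s\le\eta/\Gamma .$$

**COROLLARY 3.3.** *In the setting of Theorem 3.2, let $m=\infty$ and let $M_p$ be positive definite. The least rank of a matrix $Y$ with $\|H_c-I-Y\|_2<\varepsilon$ differs from $\nu(1-\varepsilon)$ by at most four. In particular, for $(1+\Omega)\log^2\eta\ll s\ll\eta$ it equals*
$$(1+o(1))\,\frac{|\mathcal D|\,\sigma(1-\varepsilon)}{2\pi\varepsilon}.$$

*Proof.* By the Eckart–Young theorem, the least rank is the number of eigenvalues of $H_c$ outside $(1-\varepsilon,1+\varepsilon)$. Apply Proposition 3.1 and Theorem 3.2(iii). $\square$

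*Remark.* The shift $\sigma=1+\Omega$ leaves $O((1+\Omega)\log^2\eta)$ eigenvalues below $1/2$. For $\Omega\ge1$, this is within a factor $O(\log^2\eta)$ of the physically expected number of vortices, $\Omega|\mathcal D|/\pi$. A shift comparable to the interaction energy, $\sigma\sim\eta$, leaves at least of order $\eta$ such eigenvalues.

We reduce Theorem 3.2 to the continuous problem. Let $\phi\in H^1(\mathbb T)$ be a ground state with chemical potential $\lambda$. Put $\rho=|\phi|^2$, $\mu=\lambda/\eta$, and $v=v_0-\mu$. Then

$$-\tfrac12\nabla_A^2\phi+\eta(v+\rho)\phi=0,\tag{3.2}$$

and $\phi\in W^{2,p}(\mathbb T)$ for all finite $p$. The Hessian form is

$$H[u]=\tfrac12\|\nabla_Au\|^2+\eta\int(v+\rho)|u|^2+2\eta\int(\operatorname{Re}\bar\phi u)^2 .$$

Let $N(s)$ and $N^-(s)$ count its eigenvalues, relative to $L^2(\mathbb T)$, in $(-\infty,s]$ and $(-\infty,s)$, respectively.

**PROPOSITION 3.4.** *Fix the data of Theorem 3.2. For sufficiently small $h$ and every discrete ground state, $M_p$ is positive definite on $T$, statement (i) holds, and there is a continuous ground state for which*
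$$N^-(s)\le\nu(1-\varepsilon)\le N(s)+2 .$$

*Proof.* See Appendix A. $\square$

**THEOREM 3.5.** *Under Assumption 2.1 and (3.1), every continuous ground state satisfies $N^-(s)\ge cs$ for $s>0$, and*
$$N(s)\le C\big(s+(1+\Omega)\log^2\eta\big)\qquad\text{for }0<s\le c\eta .$$
*Along any sequence of such problems with fixed $r_0,c_0,C_0$ for which $(1+\Omega)\log^2\eta/s\to0$ and $s/\eta\to0$, both $N(s)$ and $N^-(s)$ equal $|\mathcal D|s/(2\pi)+o(s)$.*

Proposition 3.4 and Theorem 3.5 together give Theorem 3.2. The next three sections prove Theorem 3.5.

## 4. Comparison with a vortex-free profile.

Assumption 2.1 and (3.1) are in force throughout. Set

$$\Theta=(1+\Omega)\log\eta,\qquad \ell=\eta^{-1/3},\qquad \Pi(z)=\frac{z}{\max(|z|,\eta^{-1/2})}\quad(z\in\mathbb C).$$

By (3.1), $\Theta/\eta$ is as small as we wish if $\eta_0$ is large. Assumption 2.1 implies

$$|\{|v_0-a|\le t\}|\le Ct\qquad\text{for }|a|\le c_0/4,\quad 0<t\le c_0/2.\tag{4.1}$$

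For such $a$, let $\rho_a=(v_0-a)_-$ and $f_a=\min(\sqrt{\rho_a},\sqrt\eta\,\rho_a)$. The function $f_a$ is supported in $B$, and $|\nabla f_a|^2\le C/\max(\rho_a,1/\eta)$ on its support. Thus (4.1) gives

$$\|\nabla f_a\|^2\le C\log\eta,\qquad 0\le\rho_a-f_a^2\le1/\eta .\tag{4.2}$$

### 4.1. Energy and pointwise estimates.

An energy excess of order $\Omega\log\eta$ is familiar from vortex lattice trial states [3]. We give a short proof of the version needed here.

**LEMMA 4.1.** *We have $\|\nabla_A\phi\|^2\le C\Theta$ and*
$$\mu^2+\|\rho-v_-\|^2+\int_{\mathbb T\setminus B}\rho\le C\Theta/\eta .$$

*Proof.* Completing the square gives

$$E(u)+\tfrac\eta2\|\rho_0\|^2=\tfrac12\|\nabla_Au\|^2+\eta\int\Big[(v_0)_+|u|^2+\tfrac12(|u|^2-\rho_0)^2\Big].\tag{4.3}$$

Let $r=(1+\Omega)^{-1/2}$. Choose smooth real functions $\chi_k$, supported within distance $Cr$ of the points $x_k\in r\mathbb Z^2$, with $\sum\chi_k^2=1$ and $\sum|\nabla\chi_k|^2\le Cr^{-2}$. With independent standard complex Gaussians $\gamma_k$, define
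$$G(x)=\sum_k\gamma_k\chi_k(x)e^{iA(x_k)\cdot x}.$$

At each point, $G$ is a standard complex Gaussian, and
$$\mathbb E|\nabla_AG|^2\le C(r^{-2}+\Omega^2r^2)\le C(1+\Omega).$$
Moreover, $\nabla_AG$ is a deterministic multiple of $G$ plus a Gaussian vector independent of $G$. Since $\Pi$ commutes with rotations,
$$|\nabla_A\Pi(G)|^2\le|\nabla_AG|^2/\max(|G|^2,1/\eta).$$
It follows that $\mathbb E|\nabla_A\Pi(G)|^2\le C\Theta$. Also $\mathbb E(1-|\Pi(G)|^2)\le1/\eta$. Some realization $\psi=\Pi(G)$ therefore satisfies

$$\int_B\big[|\nabla_A\psi|^2+\eta(1-|\psi|^2)\big]\le C\Theta .$$

By (4.2), $0\le1-\|f_0\psi\|^2\le C\Theta/\eta$, and (4.3) is at most $C\Theta$ at $u=f_0\psi/\|f_0\psi\|$. Hence it is at most $C\Theta$ at $\phi$. Finally,
$$\mu=\frac{\|\nabla_A\phi\|^2}{2\eta}+\int(v_0)_+\rho+\int(\rho-\rho_0)\rho=O\big(\sqrt{\Theta/\eta}\big),$$
and $\|v_--\rho_0\|\le C|\mu|$. $\square$

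We may now assume $|\mu|\le c_0/4$. Let $g\ge0$ minimize
$$\tfrac12\|\nabla u\|^2+\eta\int\big[v_+u^2+\tfrac12(u^2-v_-)^2\big]$$
over real $u\in H^1(\mathbb T)$, with no mass constraint. Comparison with $f_\mu$ gives

$$\|\nabla g\|^2+\eta\|g^2-v_-\|^2\le C\log\eta .\tag{4.4}$$

In particular $g\not\equiv0$. By elliptic regularity and Harnack's inequality, $g$ is a positive $C^1$ solution of

$$-\tfrac12\Delta g+\eta(v+g^2)g=0 .\tag{4.5}$$

Thus $g$ has the same chemical potential as $\phi$, but in general a different mass. Bounds of the following type are standard for such profiles; compare [10].

**LEMMA 4.2.** *We have $\rho\le g^2\le C$ and $g^2\ge v_--C\ell$ on $\mathbb T$. On $\{v\le2\ell\}$,*
$$c(v_-+\ell)\le g^2\le C(v_-+\ell).\tag{4.6}$$

*Proof.* A bounded nonnegative weak subsolution $f$ of (4.5) lies below any continuous positive weak supersolution $F$. This follows, as in [2], by testing the two inequalities with $(f^2-F^2)_+/f$ and $(f^2-F^2)_+/F$ and subtracting. Kato's inequality makes $|\phi|$ a subsolution, and a large constant is a supersolution. Hence $\rho\le g^2\le C$.

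Let $\tilde v$ be a smooth nondecreasing function of $v$ that equals $v$ for $v\le c_0/4$ and is constant for $v\ge c_0/2$. Then $\|\tilde v\|_{C^2(\mathbb T)}\le C$. The function $F=(\tilde v^2+\ell^2)^{1/4}$ satisfies
$$v\ge-F^2,\qquad |\Delta F|\le CF^{-3}\le C\eta F^3.$$
A large fixed multiple of $F$ is therefore a supersolution. This gives $g^2\le C(|v|+\ell)$ wherever $v\le c_0/4$.

For $x\in B$, let $e$ be the first Dirichlet eigenfunction of $-\frac12\Delta$ on the disc of radius $\ell$ about $x$, with $e(x)=\max e=1$. Its eigenvalue is a fixed multiple of $\ell^{-2}=\eta\ell$. For a suitable constant $C_1$, the function $(v_-(x)-C_1\ell)_+^{1/2}e$, extended by zero, is a subsolution. Hence $g^2\ge v_--C_1\ell$. This proves the lower bound in (4.6) where $v\le-2C_1\ell$.

If $-2C_1\ell\le v(x)\le2\ell$, a point with $v\le-2C_1\ell$ lies within distance $C\ell$ of $x$, in the direction $-\nabla v(x)$. On a disc of twice that radius, $\eta|v+g^2|\le C\ell^{-2}$. Harnack's inequality at scale $\ell$ gives $g(x)^2\ge c\ell$. $\square$

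### 4.2. The density deficit.

Let $j=\operatorname{Im}(\bar\phi\nabla_A\phi)$. Equation (3.2) implies $\operatorname{div}j=0$. For Lipschitz $f:\mathbb T\to\mathbb C$, testing (3.2) with $|f|^2\phi$ gives

$$\tfrac12\|\nabla_A(f\phi)\|^2+\eta\int(v+\rho)|f\phi|^2=\int\Big[\tfrac12\rho|\nabla f|^2+j\cdot\operatorname{Im}(\bar f\nabla f)\Big].\tag{4.7}$$

The next bound is independent of $\Omega$. Its proof inserts vortices by the averaged projection device of Hardt, Kinderlehrer, and Lin [7].

**LEMMA 4.3.** *If a vector field $Y$ is supported in $\{|x|\le r_0+1\}$, then*
$$\Big|\int j\cdot Y\Big|\le C\|Y\|_{C^1}\log\eta .$$

*Proof.* Let $|f|\le1$ and $a=\int\rho|f|^2$, and denote the value of (4.7) by $J$. If $a>0$, minimality of $\phi$ gives

$$0\le a\big(E(f\phi/\sqrt a)-E(\phi)\big)=J+\frac{\eta}{2a}\int\rho^2(|f|^2-a)^2 .$$

Since $\rho\le C$ and $\int\rho(|f|^2-a)^2\le a(1-a)$, we obtain

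$$-\int j\cdot\operatorname{Im}(\bar f\nabla f)\le C\int\rho\big[|\nabla f|^2+\eta(1-|f|^2)\big].\tag{4.8}$$

This also holds if $a=0$, because its left side then vanishes.

Let $Z:\mathbb T\to\mathbb C$ satisfy $|Z|\le1$ and $|\nabla Z|\le C$. Take $f=\Pi(Z-y)$ and average over $y$ in the disc $|y|\le2$. The average of the right side of (4.8) is at most $C\log\eta$. On the left,

$$\operatorname{Im}(\bar f\nabla f)=\frac{\operatorname{Im}(\overline{(Z-y)}\,\nabla Z)}{\max(|Z-y|^2,1/\eta)} .$$

For $|z|\le1$, the average of $(z-y)/|z-y|^2$ is $z/4$ by Newton's theorem. The truncation changes this integrand by an odd function of $z-y$ supported inside the disc, so it does not change the average. The averaged current is thus $\frac14\operatorname{Im}(\bar Z\nabla Z)$. Applying this to both $Z$ and $\bar Z$ yields
$$\Big|\int j\cdot\operatorname{Im}(\bar Z\nabla Z)\Big|\le C\log\eta .$$

For $Z=Z_1+iZ_2$, the integral equals $2\int Z_1\,j\cdot\nabla Z_2$, since $\operatorname{div}j=0$. Choose $Z_1=cY_k/\|Y\|_{C^1}$, and let $Z_2$ equal $cx_k$ on $\{|x|\le r_0+1\}$ and vanish for $|x|\ge r_0+2$. Summing over $k=1,2$ proves the claim. $\square$

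**LEMMA 4.4.** *The function $W=\eta(g^2-\rho)$ satisfies $0\le W\le C\eta$ and $\int W\le C\Theta$.*

*Proof.* The pointwise bounds come from Lemma 4.2. Lemma 4.1, (4.4), and the Cauchy–Schwarz inequality give

$$\int W\,|g^2+\rho-2v_-|\le C\Theta .\tag{4.9}$$

Test (3.2) with $\phi$ and (4.5) with $g$, and subtract. The result is
$$\int W(v+g^2+\rho)=\tfrac12\|\nabla_A\phi\|^2-\tfrac12\|\nabla g\|^2.$$
Since $v+2v_-=|v|$, it follows that

$$\int W|v|\le C\Theta .\tag{4.10}$$

It remains to control $W$ near $\{v=0\}$. Mollifying $\nabla v_0$ at a small fixed scale and cutting off gives a field $X$, supported in $\{|x|\le r_0+1\}$, with $\|X\|_{C^3}\le C$ and $X\cdot\nabla v\ge c$ on $\{|v|\le c_0/2\}$.

Write $D_k=\partial_k-iA_k$, so that $[D_1,D_2]=-2i\Omega$ on the support of $X$. Test (3.2) with $X\cdot\nabla_A\phi+\frac12(\operatorname{div}X)\phi$ and integrate by parts. This gives the Pohozaev identity

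$$\eta\int\Big[\rho X\cdot\nabla v-\tfrac12\rho^2\operatorname{div}X\Big]=\int\Big[\sum_{k,l}\partial_kX_l\operatorname{Re}(\overline{D_k\phi}\,D_l\phi)-\tfrac14\rho\,\Delta\operatorname{div}X+2\Omega\,j\cdot X^\perp\Big].$$

By Lemmas 4.1 and 4.3, the right side is $O(\Theta)$. The same identity holds for $g$ with $A=0$, and its right side is $O(\log\eta)$. Subtracting the two identities and using (4.9), we find

$$\Big|\int W\,(X\cdot\nabla v-v_-\operatorname{div}X)\Big|\le C\Theta .$$

For a large enough constant $C$, we have $X\cdot\nabla v-v_-\operatorname{div}X+C|v|\ge c$ on all of $\mathbb T$. Adding a multiple of (4.10) finishes the proof. $\square$

## 5. Eigenvalue bounds for the weighted magnetic Laplacian.

By (4.5),

$$Q_A[u]:=\tfrac12\|\nabla_Au\|^2+\eta\int(v+g^2)|u|^2=\tfrac12\int g^2|\nabla_A(u/g)|^2 .\tag{5.1}$$

We write $Q_0$ for this form with $A=0$. The Hessian becomes

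$$H[u]=Q_A[u]-\int W|u|^2+2\eta\int(\operatorname{Re}\bar\phi u)^2 .\tag{5.2}$$

Although $g$ degenerates at the edge of the condensate, $Q_0$ obeys the same Sobolev inequality as the Laplacian.

**LEMMA 5.1.** *For real $u\in H^1(\mathbb T)$, $\tau\ge1$, and $4\le q<\infty$,*
$$\|u\|_{L^q}^2\le Cq\,\tau^{-2/q}\big(Q_0[u]+\tau\|u\|^2\big).\tag{5.3}$$

*Proof.* Put $w=u/g$ and $r=c\tau^{-1/2}$ with $c$ small. Every $x$ with $v(x)\le2\ell$ is the vertex of a sector $S_x$, of radius $r$ and fixed aperture, on which $v\le2\ell$ and $v_-\ge\frac12v_-(x)$. Indeed, if $v(x)\ge-c_0/2$, take a sector about $-\nabla v(x)$. Otherwise any direction works. By (4.6), $g\ge cg(x)$ on $S_x$.

Integration along rays gives, for almost every such $x$,
$$|w(x)|\le C\int_{S_x}\frac{|\nabla w(y)|+|w(y)|/r}{|x-y|}\,dy .$$
Multiplying by $g(x)$, we obtain
$$|u(x)|\le C\int_{|x-y|<r}\frac{g(y)|\nabla w(y)|+|u(y)|/r}{|x-y|}\,dy .$$
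The kernel $|y|^{-1}1_{|y|<r}$ has norm at most $C\sqrt q\,r^{2/q}$ in $L^{2q/(q+2)}$. Young's inequality proves (5.3) with its left side restricted to $\{v\le2\ell\}$. The same calculation with $g=1$ proves the ordinary Sobolev inequality on $\mathbb T$, namely (5.3) with $\|\nabla u\|^2$ in place of $Q_0[u]$.

For the exterior region, let $u_0$ be the projection of $u$ onto $H_0^1(\{v>0\})$, orthogonal with respect to $Q_0+\tau\|\cdot\|^2$. The first expression in (5.1) shows that
$$\tfrac12\|\nabla u_0\|^2+\tau\|u_0\|^2\le Q_0[u]+\tau\|u\|^2.$$
Hence $\|u_0\|_{L^q}^2$ is bounded by the right side of (5.3).

In $\{v>0\}$, the difference $u-u_0$ solves the homogeneous equation of this form. Therefore $f=|u-u_0|$ is locally bounded there and satisfies $\Delta f\ge2\eta vf$. Choose a cutoff $\chi$ with $\chi=0$ for $v\le\ell$, $\chi=1$ for $v\ge2\ell$, and $|\nabla\chi|\le C/\ell$. Testing with $\chi^2f^{q-1}$ gives

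$$2\eta\ell\int\chi^2f^q\le\int|\nabla\chi|^2f^q\le C\ell^{-2}\int_{v\le2\ell}f^q .$$

Since $\eta\ell=\ell^{-2}$, we conclude that $\|f\|_{L^q}\le C(\|u\|_{L^q(v\le2\ell)}+\|u_0\|_{L^q})$. Both terms have already been bounded. $\square$

For a quadratic form, let $\operatorname{ind}$ denote the least codimension of a subspace on which it is positive definite. This equals the number of its nonpositive eigenvalues, and it is subadditive. In sums of forms, a function $U$ stands for $\int U|u|^2$.

The next lemma is the Li–Yau argument [12], which was extended to general and magnetic forms in [6]. We include the proof because the dependence on $q$ matters.

**LEMMA 5.2.** *For bounded $U\ge0$, $\tau\ge1$, $4\le q<\infty$, and $p=q/(q-2)$,*
$$\operatorname{ind}(Q_A+\tau-U)\le Cq^p\tau^{1-p}\int U^p .$$

*Proof.* By adding a constant and letting it tend to zero, we may assume $\inf U>0$. Let $\mathcal T_A$ and $\mathcal T_0$ be the operators of $Q_A+\tau$ and $Q_0+\tau$ in $L^2(U\,dx)$. Let $k_t(x,y)\ge0$ be the kernel of $e^{-t\mathcal T_0}$, and put $Z(t)=\operatorname{tr}e^{-2t\mathcal T_0}$, with traces taken over $\mathbb C$. Expansion in eigenfunctions gives

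$$Z=\iint k_t^2\,U(x)U(y)\,dx\,dy,\qquad -\tfrac12Z'=\int(Q_0+\tau)[k_t(x,\cdot)]\,U(x)\,dx .$$

With $F=U^{1/(q-2)}$, Hölder's inequality gives

$$\int k_t(x,y)^2U(y)\,dy\le\|k_t(x,\cdot)\|_{L^q}^{q/(q-1)}\,\big(e^{-t\mathcal T_0}F(x)\big)^{(q-2)/(q-1)} .$$

Let $b=Cq\tau^{-2/q}$ be the constant in (5.3), and let $I=\int U^p=\|F\|_{L^2(U\,dx)}^2$. Integrate against $U(x)\,dx$, apply Hölder's inequality again, and use (5.3) and the $L^2$ contractivity of the semigroup. We obtain
$$Z^{1+1/p}\le-\tfrac b2\,I^{1/p}Z',\qquad\text{and hence}\qquad Z(t)\le\Big(\frac{pb}{2t}\Big)^pI .$$

By Kato's inequality, the resolvents of $\mathcal T_A$ are dominated by those of $\mathcal T_0$. The same then holds for the semigroups [14], so the kernel of $e^{-t\mathcal T_A}$ is bounded in modulus by $k_t$. The real multiplicity of the spectrum of $\mathcal T_A$ in $[0,1]$ is therefore at most $2e^{2t}Z(t)$. Take $2t=p$ and note that $2p/q=p-1$. $\square$

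We use two cases. For $0<\theta\le1$, take $U=W/\theta$, $\tau=1$, and $p=1+1/\log\eta$. Then $q^p\le C\log\eta$ and $W^p\le CW$, so Lemma 4.4 gives

$$\operatorname{ind}(Q_A+1-W/\theta)\le C\theta^{-2}\Theta\log\eta .\tag{5.4}$$

For $s\ge1$, $a>0$, and a measurable set $F$, the choice $q=4$ gives

$$\operatorname{ind}(Q_A+s-as1_F)\le Ca^2s|F| .\tag{5.5}$$

We also need a bound outside the condensate. For $0<\delta\le c_0/2$, take a cutoff $\chi$ that vanishes for $v\le\delta/2$ and equals one for $v\ge\delta$. The two expressions in (5.1) give
$$\tfrac12\eta\delta\|\chi u\|^2\le Q_A[\chi u]\le2Q_A[u]+\|u\nabla\chi\|^2.$$
Thus

$$\int_{v\ge\delta}|u|^2\le C_\delta\,\eta^{-1}\big(Q_A[u]+\|u\|^2\big).\tag{5.6}$$

## 6. Counting the low eigenvalues of the Hessian.

This section proves Theorem 3.5.

### 6.1. Uniform bounds.

By (5.6) with $\delta=c_0/2$,
$$\|u\|^2\le2\int_B|u|^2+C\eta^{-1}Q_A[u].$$
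For $1\le s\le c\eta$, this gives $2s\|u\|^2\le4s\int_B|u|^2+\frac14Q_A[u]$. Dropping the last term of (5.2), we obtain

$$H-s\ge\tfrac12(Q_A+1-2W)+\tfrac14(Q_A+s-16s1_B).$$

Now (5.4) and (5.5) yield $N(s)\le C(\Theta\log\eta+s)$. The case $s<1$ follows by monotonicity.

For the lower bound, (4.7) shows that for real Lipschitz $b$,

$$H[ib\phi]=\tfrac12\int\rho|\nabla b|^2,\qquad\|ib\phi\|^2=\int\rho b^2 .\tag{6.1}$$

Cover $B$ by lattice squares of small side $r$. Since $\rho\le C$ and $\int_B\rho\ge\frac12$, at least $cr^{-2}$ of them carry mass at least $cr^2$. A fixed fraction of these have disjoint concentric triples.

For each such square, take $b=1$ on the square, with support in its triple and $|\nabla b|\le C/r$. By (6.1), the Rayleigh quotient is at most $Cr^{-2}$ on the span of the resulting functions $ib\phi$. Hence $N^-(s)\ge cs$ for $s\ge C$. For smaller $s>0$, use $H[i\phi]=0$.

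### 6.2. The asymptotic constant.

Consider a sequence with $\Theta\log\eta/s\to0$ and $s/\eta\to0$. Then $\eta,s\to\infty$. Fix small $\theta,\delta>0$ and a large number $k$, and put $r=ks^{-1/2}$. All $o(\cdot)$ terms below are taken with $\theta,\delta,k$ fixed.

Let $\mathcal U$ be the union of the lattice squares $S$ of side $r$ that meet $\{v\le-\delta\}$. Eventually $\mathcal U\subset\{v\le-\delta/2\}$, and (4.1) gives $|\mathcal U|=|\mathcal D|+O(\delta)+o(1)$. Let $x_S$ be the center of $S$, and put $a_S=v_-(x_S)\ge\delta/2$. Lemmas 4.1 and 4.2 and (4.4) show that

$$g^2\ge(1-o(1))a_S\ \text{ uniformly on }\mathcal U,\qquad \|g^2/a_S-1\|_{L^2(\mathcal U)}+\|\rho/a_S-1\|_{L^2(\mathcal U)}\to0 .\tag{6.2}$$

*Lower bound.* On each $S$, take the real span of the Dirichlet eigenfunctions of $-\frac12\Delta$ with eigenvalue at most $(1-\theta)s$. Its dimension is $(1-\theta)k^2/(2\pi)+O(k)$. Every $b$ in this span satisfies $\sup(b^2+|\nabla b|^2/s)\le C_kr^{-2}\int b^2$. By (6.1),

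$$H[ib\phi]-s\|ib\phi\|^2\le a_Ss\Big(-\theta+C_kr^{-2}\int_S|\rho/a_S-1|\Big)\int b^2 .$$

By (6.2), the bracket is negative for all but $o(r^{-2})$ squares. Therefore

$$N^-(s)/s\ge\frac{|\mathcal D|}{2\pi}-C(\theta+\delta+1/k)-o(1).\tag{6.3}$$

*Upper bound.* On $S$ we have $|A-A(x_S)|\le\Omega r$. Apply Poincaré's inequality to $e^{-iA(x_S)\cdot x}\phi$ on each square. The squared $L^2$ distances of these functions from their means sum to at most $Cr^2(\Theta+\Omega^2r^2)=o(1)$. Together with (6.2), this gives real numbers $\alpha_S$ such that, with $e_S=e^{iA(x_S)\cdot x+i\alpha_S}$,

$$\big\|\phi/(\sqrt{a_S}\,e_S)-1\big\|_{L^2(\mathcal U)}\to0 .$$

Let $F$ consist of $\{|v|\le\delta\}$ and those points of $\mathcal U$ where
$$g^2>(1+\theta)a_S\qquad\text{or}\qquad|\phi/(\sqrt{a_S}\,e_S)-1|>\theta.$$
Then $|F|\le C\delta+o(1)$. Define a form $\mathcal R$ by

$$H-s=\theta(Q_A+1-W/\theta)+\theta(Q_A+s-4s\theta^{-1}1_F)+\mathcal R .$$

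By (5.4) and (5.5), the first two forms have total index at most $C\delta\theta^{-2}s+o(s)$.

Since $s/\eta\to0$, (5.6) eventually gives $2s\int_{v\ge\delta}|u|^2\le\theta(Q_A[u]+\|u\|^2)$. Thus $\mathcal R[u]$ is at least the integral of

$$\tfrac{1-3\theta}{2}g^2|\nabla_A(u/g)|^2+2\eta(\operatorname{Re}\bar\phi u)^2+s\big(4\cdot1_F+2\cdot1_{v\ge\delta}-1-3\theta\big)|u|^2 .\tag{6.4}$$

Outside $\mathcal U$, this is at least $s|u|^2/2$. On a square $S$, write $u=ge_Sw$. Then
$$|\nabla_A(u/g)|^2\ge(1-\theta)|\nabla w|^2-\theta^{-1}\Omega^2r^2|w|^2,\qquad \Omega^2r^2=o(s).$$
Eventually $2\eta\ge6s/a_S$, so on $S\setminus F$,
$$2\eta(\operatorname{Re}\bar\phi u)^2\ge sg^2\big(3(\operatorname{Re}w)^2-6\theta^2|w|^2\big).$$
On $S\cap F$ we use the term $4s|u|^2$ instead. In both cases, (6.2) shows that (6.4) is at least

$$a_S\Big[\tfrac{1-C\theta}{2}|\nabla w|^2+2s(\operatorname{Re}w)^2-(1+C\theta)s|w|^2\Big].$$

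The integral of this expression over $S$ is positive definite in $\operatorname{Re}w$. In $\operatorname{Im}w$, its index is at most $(1+C\theta)k^2/(2\pi)+Ck$, by the explicit Neumann spectrum of a square. Summing over the squares gives

$$N(s)/s\le\frac{|\mathcal D|}{2\pi}+C(\theta+\delta\theta^{-2}+1/k)+o(1).\tag{6.5}$$

In (6.3) and (6.5), first pass to the limit along the sequence. Then let $\delta\to0$, $k\to\infty$, and finally $\theta\to0$. Since $N^-\le N$, Theorem 3.5 follows, and with it Theorem 3.2. $\square$

## 7. Conclusions.

For two-dimensional ground states under Assumption 2.1 and (3.1), the outliers of the shifted Hessian preconditioner on fine meshes can be counted without a spectral gap. In the range of Theorem 3.2(iii), their number depends to leading order only on the shift, the tolerance, and the area of the condensate. Replacing the dense preconditioner by finite differences leaves this count unchanged and moves the upper edge of the spectrum to $\kappa_m$.

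The mesh threshold $h_0$ comes from a compactness argument and is not explicit. We do not know whether the term $(1+\Omega)\log^2\eta$ is optimal for very small shifts. Three-dimensional counts, incomplete factorizations, and iteration counts of nonlinear PCG are not treated here.

## Appendix A. Proof of Proposition 3.4.

Here constants may depend on all data except $h$. It suffices to show that every sequence of discrete ground states $\phi_h$ with $h\to0$ has a subsequence along which the claims eventually hold.

*Compactness.* Identify grid functions with their trigonometric interpolants. This preserves the $L^2$ norm, and the form of $-L_p$ becomes $\|\nabla u\|^2$.

Suppose that $u_h\rightharpoonup u$ in $H^1$. By the discrete Hausdorff–Young inequality, the part of $u_h$ with frequencies $|\xi|>\Lambda$ has discrete $L^4$ norm at most $C\Lambda^{-1/2}$. The remaining part converges uniformly. Thus the piecewise constant extensions of $u_h$ converge to $u$ in $L^4$.

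The first derivative symbols are bounded by $C|\xi|$ and converge for each fixed $\xi$. Hence the discrete first derivatives of $u_h$ converge weakly in $L^2$, for every $m$. It follows that the potential, quartic, and rotation terms of the energy converge to their continuous counterparts.

Comparison with a constant function bounds $\phi_h$ in $H^1$, so a subsequence converges weakly to some $\phi$ with $\|\phi\|=1$. Lower semicontinuity and comparison with normalized trigonometric polynomials show that $\phi$ is a ground state and that the energies converge. Since $\lambda=E(\phi)+\frac\eta2\int|\phi|^4$, the chemical potentials converge too. Minimality gives $H\ge0$ on $T_\phi=\{\phi,i\phi\}^\perp$.

*Limits of the forms.* Write $H_h$, $M_h$, and $T_h$ for the forms of $H_p$ and $M_p$ and the discrete space $T$. Let $u_h\in T_h$ with $\|u_h\|_{H^1}=1$. Along a subsequence, $u_h\rightharpoonup u\in T_\phi$ and

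$$H_h[u_h]\to H[u]+\alpha,\qquad M_h[u_h]\to H[u]+\sigma\|u\|^2+\beta,\qquad 0\le\beta\le\alpha\le\kappa_m\beta .\tag{A.1}$$

Indeed, all terms except the Laplacians converge by the preceding argument. The numbers $\alpha$ and $\beta$ are the limiting excesses of the two Laplacian terms over $\frac12\|\nabla u\|^2$. The inequalities between them follow by applying (2.1) to frequencies $|\xi|>\Lambda$ and letting $\Lambda\to\infty$. If $u=0$, then $\alpha=\frac12$.

The limit of $M_h[u_h]$ in (A.1) is always positive. Hence $M_h$ is uniformly $H^1$-coercive on $T_h$ for small $h$. The limit of $H_h[u_h]/M_h[u_h]$ is at most $\kappa_m$. Equality holds for the normalized projection onto $T_h$ of the mode $e^{-i\pi x_1/h}$. So the largest eigenvalue of $K$ tends to $\kappa_m$.

*Counting.* Put $t=1-\varepsilon$, so that $s=\sigma t/(1-t)$. The number $\nu(t)-2$ is the largest dimension of a subspace of $T_h$ on which $H_h-tM_h\le0$. By (A.1),

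$$\lim\,(H_h-tM_h)[u_h]\ge(1-t)\big(H[u]-s\|u\|^2+\alpha\big).\tag{A.2}$$

Suppose that $\nu(t)-2>N(s)$ along a subsequence. We can then choose $u_h$ in such a subspace, normalized in $H^1$ and orthogonal in $L^2$ to all eigenfunctions of $H$ with eigenvalue at most $s$. The right side of (A.2) is then positive, whether or not $u=0$. This is a contradiction, so $\nu(t)\le N(s)+2$ eventually.

Conversely, $H-s$ is negative definite on a subspace of $T_\phi$ of dimension at least $N^-(s)-2$. Approximate a basis of it in $H^1$ by trigonometric polynomials, on which $H_h-tM_h$ converges to $(1-t)(H-s)$. Projecting these polynomials onto $T_h$ changes them arbitrarily little in $H^1$ if the approximation is close and $h$ is small. Thus $H_h-tM_h$ is eventually negative definite on a subspace of $T_h$ of the same dimension. Hence $\nu(t)\ge N^-(s)$. $\square$
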